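# Optimal and near-optimal fixing lemmas for random spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reveal which edges of a set $F$ lie in a random spanning tree, contract those, and delete the rest of $F$. Schild's almost-linear time tree sampler relies on *fixing lemmas*: a few further deletions undo any resulting increase in conductance, up to a factor $1+\epsilon$. We show how far the size bounds in these lemmas can be improved.

For the conductance between two vertex sets, the worst-case number of deletions is $\Delta/\epsilon$, where $\Delta$ is Schild's degree parameter. This holds up to factors polylogarithmic in the graph size, the weight ratio, $1/\epsilon$ and the inverse failure probability. The previous bound was $\tilde O(\Delta/\epsilon^3)$.

For a $k$-dimensional space of demands, $k/\epsilon$ deletions suffice in expectation. We construct unweighted planar graphs showing that the constant $1$ is asymptotically optimal when $k$ is large and $\epsilon$ is small in terms of $k$. On the same graphs, a two-sided repair must change $\Omega(k^{3/2}/(\epsilon\sqrt{\log k}))$ edges. Our upper bounds are existential.

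## 1 Introduction

We give matching or nearly matching bounds for a question that comes from Schild's algorithm for generating random spanning trees [Sch17]:

> Let $G$ be a connected weighted graph, $F$ a set of its edges, and $T$ a random spanning tree. Contract the edges of $F$ that are in $T$ and delete the others. How many contractions must be turned into deletions to make a given effective resistance at least $1-\epsilon$ times its old value?

That algorithm samples a tree in rounds. Conditioning on one round can ruin the data structures needed for the next, and the fixing lemmas repair them. Related work is of three kinds:

- **Conditioning martingales.** Schild proved that $O(\epsilon^{-2}\log n)$ deletions suffice with high probability for two vertices, and $\tilde O(\Delta/\epsilon^3)$ for two sets [Sch17, Lemmas 1.4 and 10.1]. He also observed that $\Delta$ deletions can be necessary. Li and Schild [LS18] run the same martingale on a $k$-dimensional space of demands, leaving $O(\epsilon^{-2}k\log k)$ edges undecided. We know of no better published bounds.
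- **Negative dependence.** Random spanning trees satisfy strong domination and concentration inequalities [FM92, Lyo03, PP14]. The concentration bounds degrade as the number of sampled edges grows, whereas a fixing lemma must hold for arbitrarily large $F$.
- **Faster samplers.** Approximate sampling now takes nearly linear time [ALOVV21]. This leaves little room for a running time lower bound, but says nothing about the fixing lemmas.

Throughout, $G$ has $m$ edges and max-to-min weight ratio $\beta$, and $X=T\cap F$. For $Y\subseteq F$, the graph $G_Y$ is obtained by contracting $Y$ and deleting $F\setminus Y$.

Our first result concerns the lemma that Schild's algorithm uses. Let $S,S'$ be disjoint nonempty vertex sets, and let $C(H)$ be the effective conductance between them in a graph $H$. Define
$$\mathrm{fix}_{S,S'}(X)=\min\{|X\setminus Y| : Y\subseteq X,\ C(G_Y)\le(1+\epsilon)C(G)\}.$$
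Let $c_{ww'}$ denote conductances in the Schur complement of $G$ onto $S\cup S'$, and put
$$\Delta=\sum_{w\in S,\,w'\in S'}c_{ww'}\,\mathrm{Reff}_G(w,w').$$
Schild's parameter $\Delta(S,S')+\Delta(S',S)$ lies between $\Delta$ and $2\Delta$ (Lemma 6.1).

**Theorem 1.1 (Two sets).**

- *(Upper bound)* For all $G,F,S,S'$ and $\epsilon,\delta\in(0,1/2)$, with probability at least $1-\delta$,
$$\mathrm{fix}_{S,S'}(X)=O\!\left(\frac{\Delta}{\epsilon}\log^5\frac{m\beta}{\epsilon\delta}\right).$$
- *(Lower bound)* For all $\epsilon\le 1/10$ and $D\ge3$, there is an instance with $|S'|=1$ and $\Delta\le D$ in which $\mathrm{fix}_{S,S'}(X)=\Omega(D/\epsilon)$ with probability $1-e^{-\Omega(D/\epsilon)}$.

For a subspace of demands we can identify the constant. Let $\mathcal E_H(d)$ be the least energy of a flow routing the demand $d$ in $H$. For a space $W$ of demands, define
$$\mathrm{fix}_W(X)=\min\{|X\setminus Y| : Y\subseteq X,\ \mathcal E_{G_Y}(d)\ge(1-\epsilon)\mathcal E_G(d)\text{ for all }d\in W\}.$$

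**Theorem 1.2 (Subspaces).**

- *(Upper bound)* For all $G$, $F$, $\epsilon\in(0,1)$ and $W$ of dimension $k$, we have $\mathbf E[\mathrm{fix}_W(X)]\le k/\epsilon$.
- *(Lower bound)* For all $\alpha>0$, $k\ge k_0(\alpha)$ and $\epsilon\le\epsilon_0(\alpha,k)$, there are an unweighted planar graph $G$, a set $F$ and a $k$-dimensional $W$ such that $\mathrm{fix}_W(X)\ge(1-\alpha)k/\epsilon$ with probability at least $1-\alpha$.

If $W$ must be the space of all demands on $k+1$ terminals, we show only that $k/\epsilon$ is optimal up to a constant factor (Section 4.1). Schild also finds his deletions in almost-linear time, at the price of an $m^{o(1)}$ factor in their number. We give no such algorithm.

### 1.1 Other contributions

The one-sidedness of Theorem 1.2 is essential, even if the repair may reweight edges.

**Theorem 1.3 (Two-sided repair).** In the instances of Theorem 1.2, the following holds with probability at least $1-\alpha$. Suppose $H$ is obtained from $G_X$ by giving $j$ edges of $F$ arbitrary new conductances in $[0,\infty]$, and $\mathcal E_H(d)\in[1-\epsilon,1+\epsilon]\cdot\mathcal E_G(d)$ for all $d\in W$. Then $j=\Omega_\alpha\big(k^{3/2}/(\epsilon\sqrt{\log k})\big)$.

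For two vertices we obtain the tail. Write $\mathrm{fix}_{s,t}$ for $\mathrm{fix}_W$ when $W$ is spanned by the unit $s$–$t$ demand.

**Theorem 1.4 (Two vertices).**

- *(Upper bound)* For all $G,F,s,t$, $\epsilon\in(0,1)$ and integers $j\ge0$, we have $\Pr[\mathrm{fix}_{s,t}(X)>j]\le(1-\epsilon)^j$.
- *(Lower bound)* For all $\epsilon\le1/32$ and integers $j\ge2$, there is an instance on $K_{2,n}$ with $n=O(j/\epsilon)$ and $\Pr[\mathrm{fix}_{s,t}(X)\ge j]\ge e^{-128\epsilon j}/25$.

For small $\epsilon$ and $\delta$, the worst-case answer at failure probability $\delta$ is therefore $\Theta(\epsilon^{-1}\log(1/\delta))$.

## 2 Proof Overview

Suppose that $N$ sampled edges contribute equally to a conductance. The conductance fluctuates by a fraction $1/\sqrt N$, and each deletion lowers it by a fraction $1/N$. A repair costs about $\sqrt N-\epsilon N$, which peaks at order $1/\epsilon$. Our hard instance for subspaces makes the fluctuation a Wigner matrix of norm $2\sqrt{k/N}$, and makes all deletions equally useful. The cost becomes $2\sqrt{kN}-\epsilon N$, whose maximum is $k/\epsilon$.

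The matching upper bound uses no concentration inequality.

**Key Idea 2.1.** The constraint on energies defines a perturbation of the transfer current matrix, which may be indefinite. Its trace is a lower bound on the expected number of contracted edges that we can keep.

For two sets, we follow Schild in revealing edges of small influence one at a time. Two effects must be countered. The conductance fluctuates, and it drifts upward because the tree is sampled in a graph in which $S$ and $S'$ are not shorted.

**Key Idea 2.2.** We may occasionally override the sample by lowering the conductance of the edge being revealed. Each override costs one deletion, and $\tilde O(\Delta/\epsilon)$ overrides counter both effects.

Section 4 contains the lower bounds. Sections 5 and 6 contain the upper bounds. These three sections are independent of one another.

## 3 Preliminaries

**Graphs.** Edge $e$ has conductance $c_e$ and signed incidence vector $b_e$. The Laplacian is $L$, and $\mathrm{lev}(e)=c_eb_e^TL^+b_e$. A demand is a vector $d\perp\mathbf 1$. It passes to a minor by summing over merged vertices. Its energy is $d^TL^+d$, or $\infty$ if it cannot be routed.

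**Random spanning trees.** A tree has probability proportional to the product of its conductances, and $\Pr[e\in T]=\mathrm{lev}(e)$. Conditioning on $e\in T$ contracts $e$, and conditioning on $e\notin T$ deletes it. See [LP16, Chapter 4] for these facts and the next.

**Theorem 3.1 (Negative association [FM92]).** Increasing functions of $T$ that depend on disjoint sets of edges have nonpositive covariance.

**Rank one updates.** Multiply $c_e$ by $1+y$, where $y=-1$ deletes a non-bridge and $y=\infty$ contracts a non-loop. Let $p=\mathrm{lev}(e)$ and $\xi=y/(1+yp)$. By Sherman–Morrison,
$$d^TL^+d'\quad\text{changes by}\quad-\xi\,c_e\,(d^TL^+b_e)(b_e^TL^+d').\tag{1}$$
With contracted edges counted as tree edges, the new tree distribution has density
$$1+\xi\,(\mathbf 1[e\in T]-p)\tag{2}$$
with respect to the old one.

**Repairs.** Call $Y$ *good* if $G_Y$ satisfies the constraint in the relevant definition of $\mathrm{fix}$. By Rayleigh monotonicity, $\emptyset$ is good and subsets of good sets are good. Hence
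$$\mathrm{fix}(X)\le\mathrm{fix}(X\cup\{e\})\le\mathrm{fix}(X)+1.\tag{3}$$

## 4 Hard Instances

An $(n,q)$-*bundle* consists of $n$ internally disjoint two-edge paths from $s$ to $t$. Each path has an edge of conductance $1$ that is in $F$ and an edge of conductance $q$ that is not. A spanning tree contains one whole path and one edge of every other path. Writing $\mu=n/(q+1)$, we get
$$|X|\sim1+\mathrm{Bin}\big(n-1,\tfrac1{q+1}\big),\qquad\frac{\mathrm{Reff}_{G_Y}(s,t)}{\mathrm{Reff}_G(s,t)}=\frac{\mu}{|Y|}.\tag{4}$$
For integer $q$, each edge of conductance $q$ can be replaced by $2q$ unweighted two-edge paths. This changes neither the energies nor the law of $X$.

### 4.1 Warmup: two vertices

*Proof of the lower bound in Theorem 1.4.* Let $N$ be the least even integer with $N\ge j/(2\epsilon)$, so that $\epsilon N\ge1$. Take an $(N+1,1)$-bundle, which is $K_{2,N+1}$. By (4), a good set has size at most $(N+1)(\frac12+\epsilon)$.

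For even $N$ and integers $0\le a\le N/8$, we have $\Pr[\mathrm{Bin}(N,\frac12)\ge N/2+a]\ge\frac1{15}e^{-16a^2/N}$ [MV08, Proposition 7.3.2]. Take $a=\lceil3\epsilon N\rceil\le4\epsilon N$. On this event, $\mathrm{fix}_{s,t}(X)\ge2\epsilon N\ge j$. Its probability is at least $\frac1{15}e^{-256\epsilon^2N}\ge\frac1{25}e^{-128\epsilon j}$. ∎

Now take $j=\lceil1/\epsilon\rceil$ and glue $k$ copies at $s$. Let $W$ consist of all demands on $s$ and the $k$ copies of $t$. The bundles must be repaired separately, so $\mathbf E[\mathrm{fix}_W(X)]=\Omega(k/\epsilon)$ for $\epsilon\le1/32$.

### 4.2 Two sets

*Proof of the lower bound in Theorem 1.1.* Let $n=\lfloor(D-1)/(20\epsilon)\rfloor=\Omega(D/\epsilon)$. Join vertices $x$ and $z$ by $n$ paths $x\,y_i\,w_i\,z$ of unit edges. Attach a vertex $t$ to $x$ by an edge of conductance $\rho=10\epsilon n$. Set
$$F=\{xy_i\}_i,\qquad S=\{w_i\}_i,\qquad S'=\{t\}.$$
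Since $C(G)\le\rho$ and $\mathrm{Reff}_G(w_i,t)\le2+1/\rho$, we have $\Delta\le1+2\rho\le D$.

The resistances between $S$ and $S'$ are
$$\frac1{C(G)}=\frac1\rho+\frac2n=\frac{1+20\epsilon}\rho,\qquad\frac1{C(G_Y)}=\frac1\rho+\frac1{|Y|}.$$
A nonempty good $Y$ therefore satisfies $(1+\epsilon)(1+10\epsilon n/|Y|)\ge1+20\epsilon$. This gives $|Y|\le11n/19<0.58n$.

A random tree contains one whole path and omits a uniformly random edge from each other path. So $|X|\sim1+\mathrm{Bin}(n-1,2/3)$. By Hoeffding's inequality, $|X|\ge0.62n$ with probability $1-e^{-\Omega(n)}$, and then $\mathrm{fix}_{S,S'}(X)\ge n/25$. ∎

Here Schild's $\Delta(S,S')$ equals $1$. Thus his sum of two degree parameters cannot be replaced by their minimum.

### 4.3 Subspaces

Fix $\alpha\in(0,1/4)$. We prove the lower bounds of Theorems 1.2 and 1.3 with $4\alpha$ in place of $\alpha$. Let $q=\lceil1/\alpha\rceil$ and $\rho=q/(q+1)>1-\alpha$.

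**The instance.** By Carathéodory's theorem, there are unit vectors $u_1,\dots,u_r\in\mathbb R^k$ and positive weights $w_b$ such that $\sum_bw_bf(u_b)$ is the spherical average of $f$, for every polynomial $f$ of degree at most $4$. We can take $r\le\binom{k+4}4\le5k^4$. In particular, for symmetric $A$,
$$\sum_bw_bu_bu_b^T=\frac Ik,\qquad\sum_bw_b(u_b^TAu_b)^2=\frac{2\,\mathrm{tr}A^2+(\mathrm{tr}A)^2}{k(k+2)}.\tag{5}$$

Let $\nu=\rho k/\epsilon^2$. For each $b$, join a common vertex $s$ to a new vertex $t_b$ by an $(n_b,q)$-bundle, where $n_b=\lceil(q+1)w_b\nu\rceil$. Let $R_b$ be its resistance and let $\mu_b=n_b/(q+1)$. The graph is planar and can be made unweighted as above. Let $W$ consist of the demands
$$d(z)=\sum_b\sqrt{kw_b/R_b}\;\langle z,u_b\rangle\,(\mathbf 1_{t_b}-\mathbf 1_s),\qquad z\in\mathbb R^k.$$
By (5), $\mathcal E_G(d(z))=\|z\|^2$. In particular $\dim W=k$.

**The fluctuation.** Let $X_b$ be the part of $X$ in bundle $b$. Define $\gamma\in\mathbb R^r$ and a matrix $Z$ by
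$$|X_b|=w_b\nu+\sqrt{\rho w_b\nu}\;\gamma_b,\qquad Z=\sum_b\sqrt{kw_b}\;\gamma_b\,u_bu_b^T.$$
The bundles are independent. By (4), for fixed $k$ and $\epsilon\to0$, the vector $\gamma$ converges in law to a standard Gaussian.

**Lemma 4.1.** There is $\eta=\eta(\alpha)>0$ with the following property. Let $k'=\lceil\eta k\rceil$ and $\sigma=\sqrt{60(\ln k)/k'}$. If $\gamma$ is standard Gaussian, then with probability tending to $1$ as $k\to\infty$, there are orthogonal projections $\Pi_+,\Pi_-$ of rank $k'$ satisfying:

- *(Extremality)* $\pm\,\mathrm{tr}(\Pi_\pm Z)>(2-\alpha)k'$.
- *(Flatness)* $|u_b^T\Pi_\pm u_b-k'/k|<\sigma k'/k$ for every $b$.

*Proof.* By (5), $\mathrm{tr}(AZ)$ is a centered Gaussian of variance $(2\,\mathrm{tr}A^2+(\mathrm{tr}A)^2)/(k+2)$. So $Z$ is distributed as a GOE matrix with off-diagonal variance $1/(k+2)$, plus an independent $N(0,1/(k+2))$ multiple of $I$.

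Let $\Pi_+$ and $\Pi_-$ project onto the top and bottom $k'$ eigenvectors of $Z$. The empirical spectral distribution converges in probability to the semicircle law on $[-2,2]$ [AGZ10]. This gives extremality if $\eta$ is half the semicircle mass of $[2-\alpha/2,2]$.

By orthogonal invariance, each $\Pi_\pm$ is a uniformly random projection of rank $k'$. For one unit vector, flatness then fails with probability at most $2e^{-\sigma^2k'/12}=2k^{-5}$ [DG03, Lemma 2.2]. Take a union bound over at most $10k^4$ cases. ∎

*Proof of Theorem 1.3 and of the lower bound in Theorem 1.2.* Fix $k$ large enough that $\sigma<\alpha$ and the event in Lemma 4.1 has probability greater than $1-\alpha$. This event is an open set of vectors $\gamma$. Intersect it with an open ball large enough that its Gaussian measure still exceeds $1-\alpha$. For small $\epsilon$, the actual vector $\gamma$ lies in this set with probability at least $1-\alpha$. Assume that it does. Constants in $O(\cdot)$ below are independent of $\epsilon$.

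Consider a repair that changes $j\le k^2/\epsilon$ edges; for larger $j$ there is nothing to prove. Each path of a bundle has conductance in $[0,q]$. So bundle $b$ ends with conductance $q(|X_b|-x_b)$ for reals $x_b$ with $\sum_b|x_b|\le j$. The energy of $d(z)$ becomes $z^TMz$, where
$$M=\sum_b\frac{kw_b\,\mu_b}{|X_b|-x_b}\,u_bu_b^T=I-\epsilon Z+\frac{\epsilon^2}\rho\sum_bx_bu_bu_b^T+O(\epsilon^2).\tag{6}$$
The expansion uses $\mu_b=w_b\nu+O(1)$ and $|X_b|-x_b=w_b\nu+O(1/\epsilon)$.

**One-sided repair.** If $M\succeq(1-\epsilon)I$, then $\mathrm{tr}(\Pi_+M)\ge(1-\epsilon)k'$. By (6) and Lemma 4.1,
$$\frac\epsilon\rho\,j\,(1+\sigma)\frac{k'}k\ge(1-\alpha)k'-O(\epsilon).$$
For small $\epsilon$, this gives $j\ge(1-4\alpha)k/\epsilon$.

**Two-sided repair.** If $\|M-I\|\le\epsilon$, then $\mathrm{tr}((\Pi_--\Pi_+)M)\le2\epsilon k'$. By flatness, $|u_b^T(\Pi_--\Pi_+)u_b|\le2\sigma k'/k$. So (6) gives
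$$\frac\epsilon\rho\,j\,\frac{2\sigma k'}k\ge2(1-\alpha)k'-O(\epsilon).$$
For small $\epsilon$, this gives $j\ge k/(2\sigma\epsilon)=\Omega_\alpha(k^{3/2}/(\epsilon\sqrt{\log k}))$. ∎

## 5 Repairing a Subspace

### 5.1 Warmup: resistance as a likelihood ratio

*Proof of the upper bound in Theorem 1.4.* Let $G'$ be $G$ with $s$ and $t$ identified. Let $T'$ be its random spanning tree, and put $X'=T'\cap F$.

Apply Theorem 3.1 to $G$ with an extra edge $st$. Conditioning on the absence or presence of this edge shows that $T$ stochastically dominates $T'$. By Strassen's theorem, we can couple them with $T'\subseteq T$. Then $|T\setminus T'|=1$, so (3) gives $\mathrm{fix}(X')\ge\mathrm{fix}(X)-1$.

Suppose that $\mathrm{fix}(Y)>0$ and $\Pr[X'=Y]>0$. Then $Y$ is a forest, $G'_Y$ is connected, and $\mathrm{Reff}_{G_Y}(s,t)$ is finite. Hence $G_Y$ is connected. Kirchhoff's formula writes an $s$–$t$ resistance as the ratio of the weighted tree counts after and before identifying $s$ with $t$. It gives
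$$\frac{\Pr[X'=Y]}{\Pr[X=Y]}=\frac{\mathrm{Reff}_{G_Y}(s,t)}{\mathrm{Reff}_G(s,t)}<1-\epsilon.$$
For every $j\ge0$, we conclude that
$$\Pr[\mathrm{fix}(X)>j+1]\le\Pr[\mathrm{fix}(X')>j]\le(1-\epsilon)\Pr[\mathrm{fix}(X)>j].\qquad∎$$

### 5.2 Comparison with an indefinite kernel

Fix demands $d_1,\dots,d_k$, and let $M(H)=(d_i^TL_H^+d_j)_{ij}$. Let $\Theta$ be symmetric with $M(G)\succ\Theta$. Form the Gram matrix under $L_G^+$ of the vectors $\sqrt{c_f}\,b_f$ for $f\in F$ and $d_1,\dots,d_k$. Subtract $\Theta$ from its last block, and define
$$\Gamma=\begin{pmatrix}K&U\\U^T&M(G)-\Theta\end{pmatrix},\qquad\tilde K=K-U(M(G)-\Theta)^{-1}U^T.$$

**Proposition 5.1.** Suppose that $G\setminus F$ is connected. Let $g(X)$ be the largest size of a set $Y\subseteq X$ with $M(G_Y)\succeq\Theta$. Then $\mathbf E[g(X)]\ge\mathrm{tr}\,\tilde K$.

Lyons [Lyo03] proved that determinantal measures with ordered kernels are stochastically ordered. The proposition is a substitute for that theorem when the smaller kernel $\tilde K$ is indefinite. The choice of edge in the proof is the device of Feder and Mihail [FM92]. The resolvent plays the role of the barrier of Batson, Spielman and Srivastava [BSS12], which was used to prune independent samples in [CSV17].

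*Proof.* We induct on $|F|$. The case $F=\emptyset$ is trivial. The function $g$ is well defined, since $M(G_\emptyset)\succeq M(G)\succ\Theta$, and it is increasing.

**Choosing an edge.** The size of $T$ is constant, so $\sum_{e\in E(G)}\mathrm{Cov}(g,\mathbf 1[e\in T])=0$. Terms with $e\notin F$ are nonpositive by Theorem 3.1. Hence some $e\in F$ has $\mathrm{Cov}(g,\mathbf 1[e\in T])\ge0$.

Let $p=K_{ee}$ and $\tilde p=\tilde K_{ee}$. Then $\tilde p\le p<1$, because $e$ is not a bridge. Let $v$ be column $e$ of $\tilde K$ without its diagonal entry. Let $\tilde K'$ be $\tilde K$ without row and column $e$.

**Deletion.** By (1), the matrix $\Gamma$ for $G\setminus e$ is obtained by replacing the entry $p$ with $p-1$ and taking the Schur complement at that entry. Schur complements can be taken in either order. So the matrix $\tilde K$ for $G\setminus e$ is $\tilde K'+vv^T/(1-\tilde p)$. Also $M(G\setminus e)\succeq M(G)\succ\Theta$. By induction,
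$$a_0:=\mathbf E[g\mid e\notin T]\ge\mathrm{tr}\,\tilde K-\tilde p+\frac{\|v\|^2}{1-\tilde p}.$$
The choice of $e$ gives $\mathbf E[g]\ge a_0$. If $\tilde p\le0$, we are done.

**Contraction.** Suppose that $\tilde p>0$. Then the principal submatrix of $\Gamma$ on $e$ and the last block is positive definite. By (1), its Schur complement at $e$ is $M(G/e)-\Theta$, so $M(G/e)\succ\Theta$. Exchanging the order of elimination again, the matrix $\tilde K$ for $G/e$ is $\tilde K'-vv^T/\tilde p$. If $Y$ is feasible for $G/e$, then $Y\cup\{e\}$ is feasible for $G$. By induction,
$$a_1:=\mathbf E[g\mid e\in T]\ge1+\mathrm{tr}\,\tilde K-\tilde p-\frac{\|v\|^2}{\tilde p}.$$
The choice of $e$ gives $a_1\ge a_0$. Therefore
$$\mathbf E[g]=pa_1+(1-p)a_0\ge\tilde pa_1+(1-\tilde p)a_0\ge\mathrm{tr}\,\tilde K.\qquad∎$$

*Proof of the upper bound in Theorem 1.2.* Let the $d_i$ be a basis of $W$. Put $M=M(G)$ and $\Theta=(1-\epsilon)M$.

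First suppose that $G\setminus F$ is connected. The energy on $F$ is at most the total energy, so $U^TU\preceq M$. Since $\mathbf E|X|=\mathrm{tr}\,K$,
$$\mathbf E[\mathrm{fix}_W(X)]\le\mathrm{tr}\,K-\mathrm{tr}\,\tilde K\le\mathrm{tr}\big((M-\Theta)^{-1}M\big)=k/\epsilon.$$

In general, add next to each edge of $F$ a parallel edge of conductance $\eta$ that is not in $F$, and keep the same $\Theta$. The new edges only lower energies, so a set that is feasible in the new graph is good in $G$. As $\eta\to0$, the law of $X$ and the matrix $M$ converge to those of $G$. The bound follows in the limit. ∎

## 6 Repairing the Conductance Between Two Sets

### 6.1 Facts about electrical potentials

Let $I$ be a connected graph containing $S$ and $S'$, whose elements we call *terminals*. Let $I^\circ$ be $I$ with all terminals identified. The quantities $C$, $\Delta$, $c_{ww'}$ and $R_{ww'}=\mathrm{Reff}(w,w')$ now refer to $I$. Pairs $w,w'$ always range over $S\times S'$. We use four families of potentials:

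- $H_w$ is $1$ at the terminal $w$, is $0$ at the other terminals, and is harmonic elsewhere.
- $h=\sum_{w'\in S'}H_{w'}$.
- $\phi_{ww'}=L^+(\mathbf 1_w-\mathbf 1_{w'})$.
- $g_v$ is the potential of a unit current from $v$ to the terminals, which are held at $0$. If $v$ is a terminal, then $g_v=0$.

For an edge $e=\{x,y\}$, write $\partial_eu=\sqrt{c_e}\,(u(x)-u(y))$, and set
$$h_e=\tfrac{h(x)+h(y)}2,\quad g_e=\tfrac{g_x+g_y}2,\quad\theta_e=\min(h_e,1-h_e),\quad\lambda_e=\mathrm{lev}_I(e)-\mathrm{lev}_{I^\circ}(e).$$

Suppose that $c_e$ is updated as in Section 3 with parameter $\xi$. The parameter of the same update in $I^\circ$ is $\xi^\circ=\xi/(1-\lambda_e\xi)$. If no two terminals merge, Sherman–Morrison gives
$$\begin{aligned}R_{ww'}&\to R_{ww'}-\xi\,(\partial_e\phi_{ww'})^2,&c_{ww'}&\to c_{ww'}-\xi^\circ\,\partial_eH_w\,\partial_eH_{w'},\\C&\to C+\xi^\circ(\partial_eh)^2,&h_f&\to h_f-\xi^\circ\,\partial_eg_f\,\partial_eh.\end{aligned}\tag{7}$$

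Schild's $\Delta(S,S')$ is defined like $\Delta$, but with resistances measured after identifying $S$. The next two lemmas are proved in Appendix A. The first strengthens his estimates on leverage score changes. The second is a variant of a bound of Harsha et al. [HHNRR08], which he uses for the same purpose.

**Lemma 6.1.**

- *(Comparison)* $1\le\Delta\le\Delta(S,S')+\Delta(S',S)\le2\Delta$.
- *(Leverage change)* $\sum_e\lambda_e=|S|+|S'|-1$ and $\sum_e\theta_e\lambda_e\le3\Delta/2$.
- *(Single pairs)* $(\partial_e\phi_{ww'})^2\le\lambda_eR_{ww'}$.

**Lemma 6.2.** Suppose that $\Lambda\ge2$ bounds the number of edges of $I$, their conductances, and their resistances. For $\zeta\in(0,1/2)$,
$$\sum_e|\partial_eH_w\,\partial_eH_{w'}|\le O(\log\tfrac\Lambda\zeta)\,c_{ww'}+\zeta,\qquad\sum_e|\partial_eg_f\,\partial_eh|\le O(\log\tfrac\Lambda\zeta)\,\theta_f+\zeta.$$

### 6.2 Revealing the tree with overrides

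We assume that $\epsilon\le1/40$ and repair the conductance to within a factor $1+20\epsilon$. Rescaling $\epsilon$ then gives the theorem. Scale the conductances of $G$ into $[1,\beta]$, and let $\Delta_0$ be the value of $\Delta$ in $G$. For a large absolute constant $A$, set
$$\ell=\ln\frac{m\beta}{\epsilon\delta},\quad J=\lceil16\ell\rceil,\quad t_{\max}=2J(\ell+\ln(Jm)),\quad\kappa=\frac{3000\,\ell\Delta_0}\epsilon,\quad N_0=A\ell^4\kappa.$$
Note that $t_{\max}=O(\ell^2)$ and $\kappa\ge\ell$.

The process maintains a graph $I$, initially $G$. An edge of $F$ is *undecided* until it is contracted or deleted. A *fair step* on an undecided edge $e$ of leverage score $p$ is Schild's splitting step:

| | Up move | Probability of up move | Down move |
|---|---|---|---|
| $p\le1/2$ | double $c_e$ | $(1+p)/2$ | delete $e$ |
| $p>1/2$ | contract $e$ | $p/2$ | halve $c_e$ |

A fair step has $|\xi|\le2$ and $\mathbf E[\xi]=0$. It decides $e$ with probability at least $1/4$ and keeps $I$ connected. A down move has $\xi\in[-2,-2/3]$.

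Each undecided edge $f$ has a counter $n_f$, initially $J$, and a weight
$$a_f=\min(1,\ \theta_f/\epsilon+1/m).$$
This is a concave function of $h_f$. Let $s_f\in\{0,\pm1/\epsilon\}$ be a supergradient, chosen to be $0$ when $a_f=1$. With sums taken over undecided edges, define
$$N=\sum_fa_f,\qquad P=\sum_fn_fa_f,\qquad\tau_f=a_f/N.$$

**Algorithm Reveal** (used only in the analysis). Set a clock $t$ to $0$. While $N>N_0$:

1. Abort if an undecided edge has counter $0$. Otherwise abort if $t>t_{\max}$ or $\Delta>2\Delta_0$.
2. Choose an edge $e$ as in Proposition 6.3. Add $\tau_e$ to $t$, and decrease $n_e$ by $1$.
3. With probability $\kappa\tau_e$, *override* by making the down move on $e$. Otherwise make a fair step on $e$.

Since $1/m^2\le\tau_e\le1/N_0$, the process ends after boundedly many steps, with $t\le t_{\max}+1$.

**Proposition 6.3.** At Line 2, some undecided edge $e$ satisfies all of the following, where $\tau=\tau_e$:

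- *(Leverage)* $\lambda_e\le\kappa/(24N)$.
- *(Energy)* $(\partial_eh)^2\le30\tau C$. If $a_e<1$, then $(\partial_eh)^2\le30\epsilon\tau C$.
- *(Resistances)* $\sum_{w,w'}c_{ww'}(\partial_e\phi_{ww'})^2\le6\tau\Delta$.
- *(Conductances)* $\sum_{w,w'}R_{ww'}|\partial_eH_w\,\partial_eH_{w'}|=O(\ell\tau\Delta)$.
- *(Weights)* $\sum_fn_f|s_f\,\partial_eg_f\,\partial_eh|=O(\ell\tau P)$.

*Proof.* Draw $e$ with probability $\tau_e$. For any nonnegative scores $z_e$ with sum at most $Z$, Markov's inequality gives $z_e\le6\tau_eZ$ except with probability at most $1/6$. So one edge satisfies this inequality for five sets of scores at once. We bound the five sums.

**Leverage.** Take $z_e=a_e\lambda_e$. By Lemma 6.1, the sum is at most $3\Delta/(2\epsilon)+1\le4\Delta_0/\epsilon$.

**Energy.** Take $z_e=(\partial_eh)^2(1+\mathbf 1[a_e<1]/\epsilon)$. If $a_e<1$, then both endpoints of $e$ have $h<2\epsilon$, or both have $h>1-2\epsilon$. Every level cut of $h$ carries current $C$, so these edges have total energy at most $4\epsilon C$. The sum is at most $5C$.

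**Resistances.** The sum over $e$ is at most $\Delta$, because $\phi_{ww'}$ has energy $R_{ww'}$.

**Conductances and weights.** All conductances of $I$ lie in $[2^{-J},2^J\beta]$. Apply Lemma 6.2 with $\Lambda=e^{O(\ell)}$ and $\zeta=e^{-O(\ell)}$, where $\zeta$ is small enough that $\zeta\sum R_{ww'}\le1$ and $\zeta\le\epsilon/m$. The fourth sum is $O(\ell\Delta)$. The fifth is $O(\ell P)$, since $a_f=\theta_f/\epsilon+1/m$ whenever $s_f\ne0$. ∎

The chosen edge has $\lambda_e\le1/4$. If it is contracted, then $\mathrm{lev}_{I^\circ}(e)>1/4$, so terminals never merge and (7) applies. Moreover $|\xi^\circ|\le4$ and $0\le\xi^\circ-\xi\le8\lambda_e$. Averaging over both branches of Line 3 gives
$$|\mathbf E\xi|\le\frac{2\kappa}N,\qquad|\mathbf E\xi^\circ|\le\frac{3\kappa}N,\qquad\mathbf E\xi^\circ\le-\frac{2\kappa\tau}3+\frac\kappa{3N}.\tag{8}$$

### 6.3 Controlling the process

**Proposition 6.4.** With probability at least $1-5e^{-\ell}$, Reveal does not abort, makes at most $N_0$ overrides, and ends with $C(I)\le e^\epsilon C(G)$.

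*Proof.* We bound five failure probabilities by $e^{-\ell}$ each. Primes denote values after a step, and expectations are conditional on the past.

We use the following observation twice. Suppose that a positive quantity $Z$ has relative change $D=Z'/Z-1$. Suppose also that every step has $|\sigma D|\le1$ and $\sigma\mathbf ED+\sigma^2\mathbf ED^2\le\gamma\tau$, for constants $\sigma,\gamma>0$. Then $\mathbf E(1+D)^\sigma\le e^{\gamma\tau}$, so $Z^\sigma e^{-\gamma t}$ is a supermartingale. Hence, for $a>0$,
$$\Pr[Z_{\mathrm{end}}>aZ_{\mathrm{start}}]\le a^{-\sigma}e^{\gamma(t_{\max}+1)}.\tag{9}$$

**Counters.** Each step decides its edge with probability at least $(1-\kappa\tau)/4\ge1/8$. An undecided edge reaches counter $0$ with probability at most $m(7/8)^J\le e^{-\ell}$, by a union bound over edges.

**Clock.** By concavity and (7),
$$P'\le\sum_fn_f'\,(a_f-\xi^\circ s_f\,\partial_eg_f\,\partial_eh).$$
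The sum is over edges that were undecided before the step. Including $e$ is harmless if it becomes decided, because every term is nonnegative. We have $a_e=\tau N\ge\tau P/J$. By (8) and the Weights guarantee,
$$\mathbf EP'\le P-a_e+O(\kappa\ell\tau P/N_0)\le P\big(1-\tfrac\tau{2J}\big).$$
So $Pe^{t/(2J)}$ is a supermartingale that starts at no more than $Jm$. An abort due to the clock has $P\ge N>1$. Its probability is at most $Jm\,e^{-t_{\max}/(2J)}=e^{-\ell}$.

**Growth of $\Delta$.** By (7),
$$\Delta'-\Delta=\sum_{w,w'}\Big(-\xi\,c_{ww'}(\partial_e\phi_{ww'})^2-\xi^\circ R_{ww'}\,\partial_eH_w\,\partial_eH_{w'}+\xi\xi^\circ(\partial_e\phi_{ww'})^2\,\partial_eH_w\,\partial_eH_{w'}\Big).$$
The Resistances and Conductances guarantees bound the first two sums. By the Single pairs bound, the third sum is $O(\lambda_e\ell\tau\Delta)$ in absolute value. With (8), the relative change satisfies $|D|=O(\ell\tau)$ and $\mathbf ED=O(\ell\tau\kappa/N_0)$.

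Apply (9) with $\sigma=4\ell$ and $\gamma=O(\ell^2\kappa+\ell^4)/N_0$. For large $A$, we have $\gamma(t_{\max}+1)\le\ell$. So $\Delta$ ends above $2\Delta_0$ with probability at most $2^{-4\ell}e^\ell\le e^{-\ell}$.

**Conductance.** Here $D=\xi^\circ x$, where $x=(\partial_eh)^2/C\le30/N$. Take $\sigma=2\ell/\epsilon\le\kappa/1500$. Then $|\sigma D|\le1$ and $16\sigma x\le\kappa/(3N)$. By (8),
$$\sigma\mathbf ED+\sigma^2\mathbf ED^2\le\sigma x\,(\mathbf E\xi^\circ+16\sigma x)\le\sigma x\cdot\frac{2\kappa}3\Big(\frac1N-\tau\Big).$$
If $a_e=1$, then $\tau=1/N$ and the right side vanishes. Otherwise $x\le30\epsilon\tau$, and the right side is at most $40\ell\kappa\tau/N_0$. So (9) applies with $\gamma(t_{\max}+1)\le\ell$. The conductance ends above $e^\epsilon C(G)$ with probability at most $e^{-\sigma\epsilon+\ell}=e^{-\ell}$.

**Overrides.** Let $V$ count the overrides so far. Then $e^{V-2\kappa t}$ is a supermartingale. Except with probability $e^{-\ell}$, the process ends with $V\le2\kappa(t_{\max}+1)+\ell\le N_0$. ∎

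### 6.4 Returning to the true sample

*Proof of the upper bound in Theorem 1.1.* Let $\mathrm{fix}$ refer to the original graph $G$, with tolerance $1+20\epsilon$. For a state $I$, let $X_I\subseteq F$ consist of the contracted edges together with the undecided edges in a random spanning tree of $I$. Put
$$Q_I(j)=\Pr[\mathrm{fix}(X_I)>j].$$
At the start, $X_I$ has the law of $X$.

**One step.** A fair step has $\mathbf E\xi=0$, so (2) gives $Q_I(j)=\mathbf E\,Q_{I'}(j)$.

A down move on $e$ lowers the probability that $e$ is in the tree. It does not change the law of the other edges given the status of $e$. By Theorem 3.1, $X_{I'}\setminus\{e\}$ stochastically dominates $X_I\setminus\{e\}$. With (3), this shows that an override satisfies $Q_I(j)\le Q_{I'}(j-1)$.

Thus $Q_I(2N_0-V)$ is a submartingale, and
$$\Pr[\mathrm{fix}(X)>2N_0]\le\mathbf E\,Q_{I_{\mathrm{end}}}(2N_0-V_{\mathrm{end}}).\tag{10}$$

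**The final state.** Suppose that the conclusions of Proposition 6.4 hold. Take any outcome of $X_I$ in the final state. Obtain $Y$ by removing the undecided edges with $a_f=1$. There are at most $N\le N_0$ of these. Consider the potential
$$\psi=\min\Big(1,\ \max\Big(0,\ \frac{h-2\epsilon}{1-4\epsilon}\Big)\Big).$$
It is $0$ on $S$ and $1$ on $S'$. It is constant across contracted edges and across undecided edges with $a_f<1$, so it is a potential on $G_Y$. Edges outside $F$ still have their original conductances. By Dirichlet's principle,
$$C(G_Y)\le\frac{C(I)}{(1-4\epsilon)^2}\le(1+20\epsilon)\,C(G).$$
Hence $Q_I(N_0)=0$ in the final state. The right side of (10) is therefore at most $5e^{-\ell}\le\delta$. Finally, $2N_0=O(\ell^5\Delta_0/\epsilon)$. ∎

**Remark 6.5.** Schild also allows a set $D$ of previously deleted edges, disjoint from $F$. The tree is sampled in $G$, conductances are measured in $G\setminus D$, and his bound includes a term $\tilde O(|D|/\epsilon^3)$. This term is unnecessary when $G\setminus D$ is connected. By Theorem 3.1, $X$ is stochastically dominated by the corresponding sample in $G\setminus D$. So (3) lets us apply Theorem 1.1 directly to $G\setminus D$.

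## A Deferred Proofs for Section 6

For a differentiable function $\Phi$, let $D_\Phi(b,a)=\Phi(b)-\Phi(a)-\Phi'(a)(b-a)$. Expanding the left side and using the symmetry of $L$ shows that, for all vertex functions $u$ and $\psi$,
$$\sum_{e=\{x,y\}}c_e\big[\psi(x)D_\Phi(u(y),u(x))+\psi(y)D_\Phi(u(x),u(y))\big]=\langle\psi\Phi'(u),Lu\rangle-\langle\Phi(u),L\psi\rangle.\tag{11}$$

*Proof of Lemma 6.1.* Let $\mathcal H$ be the space of functions that are harmonic off the terminals, modulo constants, with the energy inner product. It has dimension $|S|+|S'|-1$. It is the orthogonal complement of the potentials on $I^\circ$. Hence $\lambda_e=\sum_i(\partial_eu_i)^2$ for any orthonormal basis $(u_i)$ of $\mathcal H$.

Summing over $e$ gives the formula for $\sum_e\lambda_e$. The potential $\phi_{ww'}$ lies in $\mathcal H$ and has squared norm $R_{ww'}$, so the Single pairs bound is Cauchy–Schwarz.

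Identify quadratic forms on $\mathcal H$ with operators. Split the Schur complement into edges inside $S$, edges inside $S'$, and crossing edges. This gives $\mathrm{Id}=B_S+B_{S'}+B$, with $\mathrm{tr}\,B=\Delta$. Let $Q_S$ project onto the functions that are constant on $S$, and define $Q_{S'}$ likewise. These projections have ranks $|S'|$ and $|S|$, respectively.

Since $B_S\preceq\mathrm{Id}$ vanishes on the range of $Q_S$, we have $B_S\preceq\mathrm{Id}-Q_S$. The same holds for $S'$. Adding the two inequalities shows that
$$E:=\mathrm{Id}-Q_S-Q_{S'}+B\succeq0,\qquad\mathrm{tr}\,E=\Delta-1.$$

**Comparison.** The last display gives $\Delta\ge1$. Next, $\Delta(S,S')=\mathrm{tr}(BQ_S)\le\Delta$, and
$$\mathrm{tr}(BQ_S)=|S'|-\mathrm{tr}(B_{S'}Q_S)\ge|S'|-\mathrm{tr}\,B_{S'}.$$
Adding the symmetric inequality gives $\Delta(S,S')+\Delta(S',S)\ge\Delta+1$.

**Leverage change.** Let $\Psi$ be the form $u\mapsto\sum_e\theta_e(\partial_eu)^2$. Then $0\preceq\Psi\preceq\mathrm{Id}/2$ and $\mathrm{tr}\,\Psi=\sum_e\theta_e\lambda_e$.

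For $u\in\mathcal H$ vanishing on $S'$, apply (11) with $\Phi(z)=z^2$ and $\psi=h$. It gives
$$2\sum_eh_e(\partial_eu)^2=\sum_{w,w'}c_{ww'}u(w)^2=B(u).$$
So $\Psi\preceq B/2$ on the range of $Q_{S'}$, and by symmetry on the range of $Q_S$. Since $\mathrm{Id}\preceq Q_S+Q_{S'}+E$,
$$\mathrm{tr}\,\Psi\le\tfrac12\big(\mathrm{tr}(BQ_S)+\mathrm{tr}(BQ_{S'})+\mathrm{tr}\,E\big)\le3\Delta/2.\qquad∎$$

*Proof of Lemma 6.2.* Let $\omega=\zeta/\Lambda^4$ and $\Phi(z)=(z+\omega)\ln(1+z/\omega)-z$. Then $\Phi(0)=\Phi'(0)=0$ and $\Phi''(z)=1/(z+\omega)$.

Let $u$ and $\psi$ take values in $[0,\Lambda^2]$, as $H_w$, $h$ and $g_v$ all do. Write $\bar u_e$ and $\bar\psi_e$ for the sums of their values at the endpoints of $e$. Let $\mathcal B(u,\psi)$ be the right side of (11). The formula for $\Phi''$ gives
$$\sum_e\frac{\bar\psi_e}{\bar u_e+\omega}(\partial_eu)^2\le2\mathcal B(u,\psi).$$

Edges with $\min(\bar u_e,\bar\psi_e)<\omega$ contribute at most $\omega\Lambda^4=\zeta$ in total to $\sum_e|\partial_eu\,\partial_e\psi|$. On every other edge, AM–GM gives
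$$|\partial_eu\,\partial_e\psi|\le\frac{\bar\psi_e}{\bar u_e+\omega}(\partial_eu)^2+\frac{\bar u_e}{\bar\psi_e+\omega}(\partial_e\psi)^2.$$
Hence $\sum_e|\partial_eu\,\partial_e\psi|\le2\mathcal B(u,\psi)+2\mathcal B(\psi,u)+\zeta$.

The vectors $LH_w$ and $Lh$ are supported on the terminals. Also $Lg_v=\mathbf 1_v-\sum_zH_z(v)\mathbf 1_z$, where $z$ ranges over all terminals. Direct substitution gives
$$\mathcal B(H_w,H_{w'})=\mathcal B(H_{w'},H_w)=\Phi(1)\,c_{ww'},$$
$$\mathcal B(h,g_v)\le\Phi(1)\,h(v),\qquad\mathcal B(g_v,h)=\Phi'(g_v(v))\,h(v).$$
Both $\Phi(1)$ and $\Phi'(g_v(v))$ are $O(\log(\Lambda/\zeta))$. This proves the first inequality.

For the second, the same bounds hold with $1-h$ in place of $h$. Average them over the two endpoints $v$ of $f$, and use the concavity of $\min(z,1-z)$. ∎
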